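\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rec}{f^{\mathrm{rec}}}

\title{Mirror Descent Attains Polyak's Linear Rate\\ without the Optimal Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimizing a quantum R\'enyi divergence is a convex problem with unbounded gradients and an unknown optimal value. For such problems, You, Cheng, and Li proved that mirror descent with a Polyak-type step size brings the best function value within a preset tolerance of the optimum. We give a Polyak-type rule, with no input parameters and no restarts, that removes the tolerance under weaker assumptions and has rates for the whole sequence of iterates. Suppose the iterates approach an interior minimizer near which the mirror map is smooth. Under the condition that makes the exact Polyak step contract by a factor $1-1/(2\kappa)$, $\kappa\ge1$, our iterates converge linearly with the \emph{same} asymptotic factor. An implicit version of the rule matches, down to $1/2$, the best one-step contraction factor of a step size that knows the minimizer itself. In particular, entropic mirror descent converges linearly for the four R\'enyi problems of You, Cheng, and Li, except possibly at the sandwiched order $1/2$.
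\end{abstract}

\section{Introduction}

Several quantities that govern error exponents in quantum information theory are minima of R\'enyi divergences over quantum states. Examples are the Petz--Augustin and sandwiched Augustin information, the conditional sandwiched R\'enyi entropy, and the sandwiched R\'enyi information. Entropic mirror descent is a natural way to compute them, but the gradients can blow up near singular states, so the usual step sizes come with no guarantee.

You, Cheng, and Li \cite{YCL} addressed this with a Polyak step size in which the optimal value $f^\star$ is replaced by a running estimate. Their main result \cite[Theorem 5.3]{YCL} applies to any convex $f$ with locally bounded gradients and states that
\[
\inf_t f(z_t)\le f^\star+\delta ,
\]
where $\delta>0$ is an input. You and Li \cite{YL} later removed $\delta$. Neither result gives a rate or convergence of the iterates. Indeed, for $f(z)=|z|$ on the real line, both rules produce a path of infinite length unless they terminate, so their iterates cannot converge linearly. The exact Polyak step size, in contrast, converges linearly on sharp problems and on smooth strongly convex ones. Kunstner et al.\ \cite[Section 4]{KDPT} recently observed that none of the schemes for estimating $f^\star$ that they survey preserves its convergence rate.

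We show that the linear rate can be preserved, including its constant, by changing only the step size rule. Our contributions are the following.
\begin{itemize}
\item \emph{Convergence} (Theorem \ref{thm:conv}). We obtain $\liminf_t f(z_t)=f^\star$ without a gradient bound or the existence of a minimizer. Under mild further conditions the function values and the iterates converge.
\item \emph{Rates} (Theorem \ref{thm:rate}). The whole sequence attains the linear factor guaranteed for the exact Polyak step size, and its sublinear rates up to logarithms. The implicit version attains the factor $\max\{q,1/2\}$, where $q$ is the best local one-step contraction factor of any step size rule.
\item \emph{R\'enyi divergences} (Section \ref{sec:app}). The linear rate applies to all four quantities above, with a bound on the asymptotic factor that is independent of the initial state.
\end{itemize}
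To our knowledge, the linear rate statements are new even for the Euclidean subgradient method.

\section{Related Work}

The step size is due to Polyak \cite{Pol}. The rules in \cite{YCL,YL} extend the level adjustments of Nedi\'c and Bertsekas \cite{NB} and Goffin and Kiwiel \cite{GK}. With $f^\star$ known, rates for mirror descent appear in \cite{DLLM,KDPT}. In particular, \cite[Theorem 7]{KDPT} gives the non-asymptotic factor $Q/(Q+1)$ for Kiwiel's implicit ``mirror Polyak'' step, where $Q$ is the relative condition number. That paper avoids $f^\star$ when a tractable dual problem is available. For twice continuously differentiable problems, our implicit version has the asymptotic factor $\max\{(\frac{Q-1}{Q+1})^2,\frac12\}\le\frac{Q}{Q+1}$ and needs neither $f^\star$ nor a dual.

Geometrically decaying step lengths converge linearly on sharp problems when tuned to the problem constants. This goes back to Shor and Goffin \cite{Gof}. Wang \cite{Wang} showed that suitably tuned steps match Polyak's factor, and that this factor is minimax optimal among subgradient-span methods when the dimension exceeds the horizon. Our inequality \eqref{eq:rec} is a Bregman form of their one-step estimate. See also \cite{WZ} for Polyak-type steps under H\"older growth.

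Unknown constants can be handled by doubling \cite{JM}, by restarts \cite{HK,RG,WG}, or by the parameter-free methods of \cite{JTZ}. These works bound the cost of producing a good point, up to constant or logarithmic factors. In sublinear regimes, some of those bounds are better than ours. We instead control every iterate of a single trajectory, with no constant-factor loss in the exponent of the linear rate.

Our rule judges a step length by the distance the iterates travel. Related tests were used for stochastic gradient descent in \cite{PDF,CH}. The use of a ball inside a sublevel set in the proof of Theorem \ref{thm:conv} is classical for normalized subgradient methods. For the Petz--Augustin information, a specialized fixed-point iteration is already known to converge linearly for orders above $1/2$ \cite{CTL}.

\section{Problem Formulation}\label{sec:prob}

Let $\Z$ be a closed convex subset of a finite-dimensional normed space, and let $f:\Z\to(-\infty,\infty]$ be convex. We seek $f^\star\coloneqq\inf_\Z f$, and we write $\Z^\star$ for the possibly empty set of minimizers.

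In the motivating problems, $\Z$ is the set of density matrices on $\mathcal H_B$. For full-rank $\sigma$, the objective is
\begin{equation}\label{eq:renyi}
f(\sigma)=\frac1{\alpha-1}\sum_x p_x\log\Tr\big[\Phi_x(\sigma^{(1-\alpha)/\nu})^\nu\big],
\qquad \Phi_x(W)\coloneqq B_x^\dagger(I_A\otimes W)B_x ,
\end{equation}
where $(p_x)$ is a positive probability vector. The cases are as follows.
\begin{itemize}
\item Petz--Augustin information: $A$ is trivial, $\nu=1$, $B_x=\rho_x^{\alpha/2}$, and $\alpha\in(0,2]\setminus\{1\}$.
\item Sandwiched Augustin information: $A$ is trivial, $\nu=\alpha\in[1/2,\infty)\setminus\{1\}$, and $B_x=\rho_x^{1/2}$.
\item Conditional sandwiched R\'enyi entropy (up to sign) and sandwiched R\'enyi information: there is one term, $\nu=\alpha\in[1/2,\infty)\setminus\{1\}$, and $B_x=(\tau_A^{(1-\alpha)/(2\alpha)}\otimes I)\rho_{AB}^{1/2}$, with $\tau_A=I_A$ and $\tau_A=\rho_A$, respectively. Here $A$ is restricted to the support of $\rho_A$.
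\end{itemize}
As in \cite{YCL}, we assume that $\sum_xp_x\rho_x$, or $\rho_B$, has full rank. Hence
\begin{equation}\label{eq:supp}
Y\succeq0,\ Y\ne0\quad\Longrightarrow\quad\Phi_x(Y)\ne0\text{ for some }x .
\end{equation}
We restrict each $B_x$ to the orthogonal complement of its kernel, so that $\Phi_x(W)\succ0$ for $W\succ0$. We extend $f$ to singular states by lower semicontinuity. Neither convention changes the infimum or the iterates.

\section{Optimization Preliminaries}

\subsection{Bregman Divergence}

Let $V$ be the span of $\Z-\Z$, and put $\|g\|_*\coloneqq\max\{\ip gv:v\in V,\ \|v\|\le1\}$. Let $h$ be a closed convex function, differentiable on the interior $\Omega$ of its domain. We assume that $\Z\subseteq\overline\Omega$, that $\Z^\circ\coloneqq\Z\cap\Omega$ is nonempty, and that
\[
D_h(w,z)\coloneqq h(w)-h(z)-\ip{\nabla h(z)}{w-z}\ge\tfrac12\|w-z\|^2\qquad(w\in\Z,\ z\in\Z^\circ).
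\]
The relative interior $\ri\Z$ then lies in $\Z^\circ$. We use the three-point identity
\begin{equation}\label{eq:three}
D_h(w,x)-D_h(w,y)=\ip{\nabla h(y)-\nabla h(x)}{w-x}-D_h(x,y).
\end{equation}

\subsection{Mirror Descent}

We assume that $f$ is finite and has a subgradient $g(z)$ at each $z\in\Z^\circ$. For $\eta\ge0$, let
\[
\varphi_z(\eta)\coloneqq\max_{w\in\Z}\big\{\eta\ip{g(z)}{z-w}-D_h(w,z)\big\}.
\]
This is a finite convex function of $\eta$. The maximizer $z^+(\eta)$ is the mirror descent step. We assume that $z^+(\eta)\in\Z^\circ$, which is automatic if $h$ is essentially smooth. Thus all our standing assumptions hold in the setting of \cite[Theorem 5.3]{YCL}. The next lemma is standard.

\begin{lemma}\label{lem:md}
Let $z\in\Z^\circ$, $g=g(z)$, and $w\in\Z\cap\dom h$. Then
\begin{equation}\label{eq:md}
D_h(w,z^+(\eta))\le D_h(w,z)-\eta\ip g{z-w}+\varphi_z(\eta),
\end{equation}
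with equality if $z^+(\eta)\in\ri\Z$. Moreover, for $0\le\zeta\le\eta$,
\begin{equation}\label{eq:phi}
\tfrac12\|z^+(\eta)-z\|^2\le\varphi_z(\eta)\le\tfrac12\eta^2\|g\|_*^2,
\qquad
\varphi_z(\eta)-\varphi_z(\zeta)\le(\eta-\zeta)\,\eta\|g\|_*^2 .
\end{equation}
\end{lemma}

\begin{proof}
Write $z^+=z^+(\eta)$. The right side of \eqref{eq:md} minus the left side equals $\ip{\eta g+\nabla h(z^+)-\nabla h(z)}{w-z^+}$. By optimality this is nonnegative, and it is zero if $z^+\in\ri\Z$. Taking $w=z$ gives the lower bound on $\varphi_z$, and strong convexity gives the upper bound. Finally, using $z^+$ as a candidate in $\varphi_z(\zeta)$ gives $\varphi_z(\eta)-\varphi_z(\zeta)\le(\eta-\zeta)\ip g{z-z^+}$, and $\|z-z^+\|\le\eta\|g\|_*$.
\end{proof}

\subsection{Polyak Step Size}

We compare our method with two benchmarks. Put
\[
\Delta(z)\coloneqq\inf_{w\in\Z^\star}D_h(w,z),\qquad b(z)\coloneqq\frac{f(z)-f^\star}{\|g(z)\|_*},
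\]
with $0/0=0$. By Lemma \ref{lem:md}, the exact Polyak step size $(f(z)-f^\star)/\|g(z)\|_*^2$ decreases $\Delta$ by at least $b(z)^2/2$. Its rates therefore follow from the condition
\begin{equation}\label{eq:growth}
\Delta(z)\le\kappa\,b(z)^{2\theta},\qquad \kappa\ge1,\quad 0<\theta\le1 .
\end{equation}
They are $O((1-\frac1{2\kappa})^t)$ for $\theta=1$ and $O(t^{-\theta/(1-\theta)})$ for $\theta<1$.

In the Euclidean setup, a $G$-Lipschitz function with $f-f^\star\ge\mu\operatorname{dist}(\cdot,\Z^\star)^p$ satisfies \eqref{eq:growth} with $\theta=1/p$. If $p=1$ and $\mu\le G/\sqrt2$, one can take $\kappa=G^2/(2\mu^2)$, which gives the factor $1-\mu^2/G^2$ studied in \cite{Wang}. Unconstrained smooth problems with quadratic growth also have $\theta=1$.

The second benchmark knows the minimizer. If $\Z^\star=\{z^\star\}\subseteq\ri\Z$, define
\begin{equation}\label{eq:q}
q\coloneqq\limsup_{z\to z^\star,\ z\ne z^\star}\ \inf_{\eta\ge0}\frac{D_h(z^\star,z^+(\eta))}{D_h(z^\star,z)} .
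\end{equation}
No step size rule can guarantee a smaller one-step contraction factor throughout a neighborhood of $z^\star$. This includes the Polyak step, the mirror Polyak step, exact line search, and the best constant step.

\section{A Safeguarded Polyak Step Size and Its Convergence}

\subsection{Proposed Method}

Start from any $z_1\in\Z^\circ$. Write $g_t=g(z_t)$ and $\rec_t=\min_{t'\le t}f(z_{t'})$. Given a length $s_t>0$, set $z_{t+1}=z_t^+(\eta_t)$ with
\begin{equation}\label{eq:step}
\eta_t\coloneqq\max\left\{\frac{f(z_t)-\rec_t}{\|g_t\|_*^2},\ \zeta_t\right\}.
\end{equation}
There are two versions of the floor $\zeta_t$.
\begin{itemize}
\item \emph{Explicit:} $\zeta_t=s_t/\|g_t\|_*$. Then $\eta_t=(f(z_t)-\tilde f_t)/\|g_t\|_*^2$, as in \cite{YCL}, with the new estimate $\tilde f_t=\min\{\rec_t,\,f(z_t)-s_t\|g_t\|_*\}$.
\item \emph{Implicit:} $\zeta_t$ solves $\varphi_{z_t}(\zeta_t)=s_t^2/2$. Like the mirror Polyak step, this requires solving a scalar equation, but no further evaluation of $f$ or $g$.
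\end{itemize}
If $\ip{g_t}{z_t-w}\le0$ for all $w\in\Z$, then $z_t$ is optimal and we stop. Otherwise $\|g_t\|_*>0$ and $\varphi_{z_t}$ is unbounded, so $\zeta_t$ exists. We consider runs that do not stop. By \eqref{eq:phi}, both versions satisfy
\begin{equation}\label{eq:floor}
\zeta_t\|g_t\|_*\ge s_t,\qquad\varphi_{z_t}(\zeta_t)\le s_t^2/2 .
\end{equation}

It remains to choose $s_t$. We say that an iteration has \emph{depth} $k\in\mathbb R$ if $s_t^2=2^{-k}$. The method keeps a current depth $\ell$, initially $1$, and runs in rounds $j=1,2,\dots$. In round $j$, put
\[
T=2^j,\qquad m_j=j+\lceil5\log_2j\rceil .
\]
A \emph{trial of depth $k$}, with $s=2^{-k/2}$ and $k_0=\min\{k,\ell\}$, consists of three consecutive blocks.
\begin{enumerate}
\item \emph{Ramp:} $jT$ iterations of depths $k_0+(k-k_0)i/(jT)$, for $i=0,\dots,jT-1$.
\item \emph{Test:} $T$ iterations of depth $k$, leading from an iterate $x$ to an iterate $y$.
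\item \emph{Rest:} $T$ more iterations of depth $k$.
\end{enumerate}
The trial is \emph{accepted} if $k=m_j$ or if
\begin{equation}\label{eq:test}
\|y-x\|\le4sT^{1/2}\quad\text{and}\quad\|\nabla h(y)-\nabla h(x)\|_*\le4sT^{3/4}.
\end{equation}
At the end of an accepted trial we set $\ell\leftarrow k$. Whether or not a trial is accepted, the next one continues from the last iterate. Round $j$ has two phases.
\begin{itemize}
\item \emph{Search.} Try the depths in $\{\ell\}\cup\{m_j,m_j+1,\dots,m_j+j^2\}$ in decreasing order until one is accepted.
\item \emph{Descent.} Set $v=1$ and repeat $j^2$ times: try the depth $\ell+vjT$, and if it is rejected, set $v\leftarrow2^{-1/j}v$.
\end{itemize}

The idea is that steps much too short for the remaining distance make the iterates drift, which violates \eqref{eq:test}. The descent phase uses this to find the fastest safe decay of $s_t$. The search phase repairs wrong decisions made in earlier, shorter rounds.

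Round $j$ has between $j^2+1$ and $2j^2+2$ trials, hence between $j^32^j$ and $12j^32^j$ iterations. For $j\ge2$, all its depths are at least $m_{j-1}$. Consequently,
\begin{equation}\label{eq:count}
s_t\le1,\qquad\sum_ts_t^2<\infty,\qquad t=\Theta(j^32^j)\ \text{ for $t$ in round $j\ge2$},
\end{equation}
with absolute constants. Also, $Ts^2\ge1/(2j^5)$ at depth $m_j$.

\subsection{Convergence Analysis}

When $\Z^\star\ne\emptyset$, write $\Delta_t=\Delta(z_t)$ and $b_t=b(z_t)$, and define
\[
a_t\coloneqq\frac{\zeta_t}{s_t}\inf_{w\in\Z^\star}\ip{g_t}{z_t-w}.
\]
Convexity and \eqref{eq:floor} give $a_t\ge b_t\ge0$.

\begin{lemma}\label{lem:step}
Let $w\in\Z^\star\cap\dom h$. Then $\|z_{t+1}-z_t\|\le\max\{s_t,b_t\}$, and
\begin{equation}\label{eq:one}
D_h(w,z_{t+1})\le D_h(w,z_t)-\max\big\{s_ta_t,\ \tfrac12b_t\|z_{t+1}-z_t\|\big\}+\tfrac12s_t^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $\psi(\eta)=\eta\ip{g_t}{z_t-w}-\varphi_{z_t}(\eta)$. By \eqref{eq:md}, the divergence decreases by at least $\psi(\eta_t)$. By \eqref{eq:floor}, $\psi(\zeta_t)\ge s_ta_t-s_t^2/2$. If $\eta_t=\zeta_t$, then $\|z_{t+1}-z_t\|\le s_t$ by \eqref{eq:phi}, and the claims follow.

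Otherwise $\eta_t\|g_t\|_*^2\le f(z_t)-f^\star\le\ip{g_t}{z_t-w}$, so the last inequality in \eqref{eq:phi} gives $\psi(\eta_t)\ge\psi(\zeta_t)$. With $\lambda=\eta_t\|g_t\|_*$, we also have $\|z_{t+1}-z_t\|\le\lambda\le b_t$ and $\psi(\eta_t)\ge\lambda b_t-\lambda^2/2\ge\lambda b_t/2$.
\end{proof}

\begin{theorem}\label{thm:conv}
Both versions of the method have the following properties.
\begin{enumerate}
\item[(i)] $\liminf_{t\to\infty}f(z_t)=f^\star$.
\item[(ii)] If $f$ is lower semicontinuous, $\Z^\star\cap\dom h\ne\emptyset$, and $\|g\|_*$ is bounded near each minimizer, then $f(z_t)\to f^\star$.
\item[(iii)] If $f$ is lower semicontinuous, $h$ is essentially smooth, and $\Z^\star\cap\Omega\ne\emptyset$, then $z_t$ converges to a point $z^\star\in\Z^\star\cap\Omega$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (i) gives the conclusion of \cite[Theorem 5.3]{YCL} with $\delta=0$. Part (ii) allows all minimizers to lie on the boundary of $\Omega$.
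\end{remark}

\begin{proof}
(i) Suppose $\liminf f(z_t)>f^\star$. Then $\inf_tf(z_t)$ is finite and at least $f^\star$. Hence there is a real $\gamma>f^\star$ with $\gamma\le(f(z_t)+\rec_t)/2$ for all large $t$. By convexity, $f$ is continuous on $\ri\Z$ and has infimum $f^\star$ there. Choose $w\in\ri\Z$ and $\varepsilon>0$ such that $w+u\in\Z$ and $f(w+u)\le\gamma$ for all $u\in V$ with $\|u\|\le\varepsilon$. Applying the subgradient inequality at $w+u$ and maximizing over $u$ gives
\[
\ip{g_t}{z_t-w}\ge\varepsilon\|g_t\|_*+\tfrac12\big(f(z_t)-\rec_t\big).
\]
Now $\varphi_{z_t}(\eta_t)\le s_t^2/2$ if $\eta_t=\zeta_t$, and $\varphi_{z_t}(\eta_t)\le\eta_t(f(z_t)-\rec_t)/2$ otherwise. Since $s_t\to0$, \eqref{eq:md} and \eqref{eq:floor} yield
\[
D_h(w,z_{t+1})\le D_h(w,z_t)-\varepsilon s_t/2
\]
for large $t$. In particular, $D_h(w,z_t)\le R$ for some $R$ and all $t$.

For an accepted trial in a round with large $j$, it follows that
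\[
\varepsilon sT/2\le D_h(w,x)-D_h(w,y).
\]
If its depth is $m_j$, the left side is at least $\frac\varepsilon2(T/(2j^5))^{1/2}$ and the right side is at most $R$. Otherwise \eqref{eq:three} and \eqref{eq:test} bound the right side by $4sT^{3/4}\sqrt{2R}$. Both cases are impossible for large $j$, yet every round has an accepted trial.

(ii) By \eqref{eq:count} and \eqref{eq:one}, $D_h(w,z_t)$ converges for each $w\in\Z^\star\cap\dom h$, and $\sum_tb_t\|z_{t+1}-z_t\|<\infty$. Together with $\|z_{t+1}-z_t\|\le\max\{s_t,b_t\}$, this gives $\|z_{t+1}-z_t\|\to0$. The closure $\mathcal C$ of the set of iterates is compact by strong convexity. By (i), the compact set $\mathcal S=\mathcal C\cap\Z^\star$ is nonempty, and $d_t\coloneqq\operatorname{dist}(z_t,\mathcal S)$ has lower limit zero. By compactness there are $G,\varepsilon_0>0$ such that $\|g_t\|_*\le G$ whenever $d_t\le3\varepsilon_0$.

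Fix $\varepsilon\in(0,\varepsilon_0]$. By lower semicontinuity and compactness, $b_t$ is bounded away from zero over the indices with $d_t\in[\varepsilon/2,3\varepsilon]$. So $\|z_{t+1}-z_t\|$ is summable over these indices. For large $t$, the truncation of $d_t$ to $[\varepsilon,2\varepsilon]$ changes only at these indices, and by at most $\|z_{t+1}-z_t\|$. It therefore converges, necessarily to $\varepsilon$. Hence $d_t\to0$, and eventually $f(z_t)-f^\star\le Gd_t$.

(iii) Again $D_h(w,z_t)$ converges for each $w\in\Z^\star\cap\Omega$, and the iterates are bounded. For essentially smooth $h$ and $w\in\Omega$, we have $D_h(w,z)\to\infty$ as $z$ tends to a boundary point of $\Omega$ \cite[Theorem 3.8(i)]{BB}. So all cluster points lie in $\Omega$. By (i), one of them, $z^\star$, is a minimizer. The convergent sequence $D_h(z^\star,z_t)$ has a subsequence tending to zero, so $z_t\to z^\star$.
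\end{proof}

\subsection{Convergence Rates}

The following is our main result.

\begin{theorem}\label{thm:rate}
Assume the conditions of Theorem \ref{thm:conv}(iii), and let $\nabla h$ be $L$-Lipschitz near the limit $z^\star$.
\begin{enumerate}
\item[(i)] Suppose \eqref{eq:growth} holds near $z^\star$ with $\theta=1$. Then there is $t_0$ such that
\[
\Delta_t\le\kappa\Big(1-\frac1{2\kappa}\Big)^{t-t_0-Ct\log(4\kappa)/\log t}\qquad(t\ge t_0),
\]
where $C$ is an absolute constant. In particular,
\[
\limsup_{t\to\infty}\Delta_t^{1/t}\le1-\frac1{2\kappa}.
\]
\item[(ii)] Suppose \eqref{eq:growth} holds near $z^\star$ with $\theta<1$. Then $\Delta_t=O\big((t^{-1}\log^3t)^{\theta/(1-\theta)}\big)$.
\item[(iii)] Suppose $\Z^\star=\{z^\star\}\subseteq\ri\Z$ and $h$ is $C^2$ near $z^\star$. Then the implicit version satisfies
\[
\limsup_{t\to\infty}D_h(z^\star,z_t)^{1/t}\le\max\{q,1/2\},
\]
with $q$ as in \eqref{eq:q}.
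\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:Q}
Parts (i) and (ii) hold for both versions. No part requires $f$ to be differentiable. Suppose that in (iii) $f$ is $C^2$ near $z^\star$, and that on $V$ the eigenvalues of $\nabla^2f(z^\star)$ relative to $\nabla^2h(z^\star)$ lie in $[\mu,Q\mu]$, $\mu>0$. Linearizing the mirror step with $\eta=2/(\mu+Q\mu)$ gives $q\le(\frac{Q-1}{Q+1})^2$.
\end{remark}

For (i) and (ii), choose $t_1$ such that for all $t\ge t_1$, the iterate $z_t$ lies in the neighborhood where $\nabla h$ is $L$-Lipschitz, and
\begin{equation}\label{eq:local}
\Delta_t\le1,\qquad\Delta_t\le\kappa a_t^{2\theta}.
\end{equation}
This is possible because $z_t\to z^\star$ and $a_t\ge b_t$. We use \eqref{eq:growth} only through \eqref{eq:local}. The infimum defining $\Delta$ is attained, since $\Z^\star$ is closed and $D_h(\cdot,z)$ is closed and coercive on $\Z$.

Put $K=\kappa$ if $\theta=1$, and $K=2\kappa$ otherwise. By \eqref{eq:one}, $\Delta_{t+1}\le\Delta_t-s_ta_t+s_t^2/2$. For $t\ge t_1$, this gives
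\begin{equation}\label{eq:rec}
\Delta_{t+1}\le
\begin{cases}
\Delta_t-s_t^2/2&\text{if }a_t\ge s_t,\\
Ks_t^{2\theta}-s_t^2/2&\text{if }a_t<s_t .
\end{cases}
\end{equation}
To check the second case for $\theta=1$, note that the convex function $a\mapsto\kappa a^2-sa+s^2/2$ is at most $\max\{s^2/2,\kappa s^2-s^2/2\}$ on $[0,s]$, and $\kappa\ge1$. For $\theta<1$, use $s^2\le\kappa s^{2\theta}$. In particular, a bound $\Delta_t\le U$ persists as long as $Ks_t^{2\theta}\le U$.

Call round $j\ge2$ \emph{late} if it starts after $t_1$ and
\begin{equation}\label{eq:late}
T\ge L^4,\qquad T>3200\kappa L^2,\qquad4\kappa j^5(8j^5/T)^\theta<1 .
\end{equation}
All but finitely many rounds are late. The next two lemmas describe what the test detects in a late round.

\begin{lemma}\label{lem:accept}
In a late round, a trial with $\Delta(x)\le Ts^2$ is accepted.
\end{lemma}

\begin{proof}
Let $w$ attain $\Delta(x)$. By \eqref{eq:one}, $D_h(w,y)\le\frac32Ts^2$. Hence $\|y-x\|\le(\sqrt2+\sqrt3)s\sqrt T\le4s\sqrt T$. The second inequality in \eqref{eq:test} follows from $L\le T^{1/4}$.
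\end{proof}

\begin{lemma}\label{lem:sound}
An accepted trial of depth $k$ in a late round $j$ ends at an iterate with $\Delta\le\max\{K2^{-\theta k},e_j\}$. Here $e_j=0$ if $\theta=1$, and $e_j=\big(\kappa(3200L^2/T)^\theta\big)^{1/(1-\theta)}$ otherwise.
\end{lemma}

\begin{proof}
If $a_t<s$ at some iteration of the test or rest block, then $\Delta\le Ks^{2\theta}$ for the remainder of the trial, by \eqref{eq:rec}. So assume $a_t\ge s$ throughout both blocks. Then $\Delta$ decreases by at least $s^2/2$ at each of their iterations, and it suffices to bound $\Delta(y)$.

Let $a$ be the least $a_t$ in the test block. Since $\Delta$ stays nonnegative through the rest block and decreases through the test block,
\begin{equation}\label{eq:s1}
Ts^2/2\le\Delta(y)\le\kappa a^{2\theta}.
\end{equation}
Summing \eqref{eq:one} over the test block gives, for each $w\in\Z^\star\cap\dom h$,
\begin{equation}\label{eq:s2}
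Tsa/2\le D_h(w,x)-D_h(w,y).
\end{equation}

Suppose $k=m_j$, so that $Ts^2\ge1/(2j^5)$. By \eqref{eq:s2}, $Tsa/2\le\Delta(x)\le1$, and hence $a^2\le8j^5/T$. Then \eqref{eq:s1} gives $1/(4j^5)\le\kappa(8j^5/T)^\theta$, contradicting \eqref{eq:late}.

Therefore \eqref{eq:test} holds. Let $w$ attain $\Delta(y)$. By \eqref{eq:s1},
\[
\|w-x\|\le\sqrt{2\Delta(y)}+4s\sqrt T\le5\sqrt{2\Delta(y)} .
\]
By \eqref{eq:three} and \eqref{eq:s2}, $Tsa/2\le4Ls\sqrt T\cdot5\sqrt{2\Delta(y)}$, that is, $a^2\le3200L^2\Delta(y)/T$. Thus
\[
0<\Delta(y)\le\kappa\big(3200L^2\Delta(y)/T\big)^\theta .
\]
For $\theta=1$ this contradicts \eqref{eq:late}. For $\theta<1$ it gives $\Delta(y)\le e_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
(i) Put $c=-\log_2(1-\frac1{2\kappa})$, so that $\frac1{2\kappa}\le c\le1$. Let all rounds $j\ge J$ be late. By Lemma \ref{lem:sound}, after the search phase of round $J$ we have
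\begin{equation}\label{eq:inv}
\Delta_t\le\kappa2^{-\ell},
\end{equation}
where $\ell$ is the current depth. This bound persists through any trial of depth $k\ge\ell$, by \eqref{eq:rec}. If that trial is accepted, Lemma \ref{lem:sound} gives the bound for the new $\ell$.

Given \eqref{eq:inv}, every trial with $0\le k-\ell\le cjT$ is accepted. Indeed, by \eqref{eq:rec}, $\Delta_t\le\kappa s_t^2$ implies $\Delta_{t+1}\le2^{-c}\kappa s_t^2$. The ramp increases the depth by at most $c$ per iteration, so induction gives $\Delta(x)\le\kappa s^2\le Ts^2$, and Lemma \ref{lem:accept} applies.

In a round $j>J$, the first search trial has depth $\max\{\ell,m_j+j^2\}$. It is accepted, because \eqref{eq:late} gives $T>32\kappa j^{10}$ and hence $m_j+j^2\le cjT$. By induction, \eqref{eq:inv} holds at all later times.

In the descent phase, $v$ is reduced only when $v>c$. So $v\ge2^{-1/j}c$ throughout, and the number of rejections is at most $1+j\log_2(1/c)\le j\log_2(4\kappa)$. An accepted descent trial takes $(j+2)T$ iterations and increases $\ell$ by at least $2^{-1/j}cjT\ge c(j-1)T$.

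Consider the quantity $t-\ell/c$. It increases by at most $3T$ over an accepted descent trial, and by at most $(j+2)T$ over any other trial or part of a trial. Its increase up to any time within round $j$ is therefore $O(j^22^j\log(4\kappa))$, with an absolute constant. Let $t_0$ be the first iteration of round $J+1$. Summing over rounds and using \eqref{eq:count}, we get
\[
t-\ell/c\le t_0+Ct\log(4\kappa)/\log t .
\]
Substituting this into \eqref{eq:inv} proves (i).

(ii) Put $\beta=1/(1-\theta)$, $n=\lceil\beta\rceil+1$, and $k_j=\lfloor\beta j\rfloor-A$, with an integer $A$ to be chosen. Note that $e_j=O(2^{-(\beta-1)j})$. Let $\ell_j$ be the current depth at the end of round $j$. By Lemma \ref{lem:sound} and \eqref{eq:rec}, for large $j$, round $j$ starts with
\[
\Delta\le\max\{K2^{-\theta\ell_{j-1}},e_{j-1}\}.
\]
Let $k=\min\{k_j,\lfloor\ell_{j-1}\rfloor+n\}$. For large $j$, this depth belongs to the search list, because $\beta>1$, $\ell_{j-1}\ge m_{j-1}$, and $m_j-m_{j-1}\le2$. If the search reaches $k$, all depths used in the round through that trial are at least $\min\{k,\ell_{j-1}\}\ge k-n$. Hence, in that trial,
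\[
\Delta(x)\le\max\{K2^{-\theta(k-n)},e_{j-1}\}.
\]
Choose $A$ so that $K2^{\theta n}\le2^{(1-\theta)A}$ and $e_{j-1}\le2^{A-(\beta-1)j}$ for all $j\ge2$. Since $k\le\beta j-A$, both terms in the maximum are at most $2^{j-k}=Ts^2$. By Lemma \ref{lem:accept}, the search ends at a depth of at least $k$. Thus
\[
\lfloor\ell_j\rfloor\ge\min\{k_j,\lfloor\ell_{j-1}\rfloor+n\}.
\]
Since $k_j-k_{j-1}\le n-1$, we get $\ell_j\ge k_j$ for all large $j$. From then on, $k=k_j$ and all depths in round $j$ are at least $k_{j-1}$. Throughout the round,
\[
\Delta_t\le\max\{K2^{-\theta k_{j-1}},e_{j-1}\}=O\big(2^{-j\theta/(1-\theta)}\big).
\]
Finally, $2^j=\Theta(t/\log^3t)$ by \eqref{eq:count}.

(iii) The case $q=1$ is trivial. Otherwise fix $q'\in(\max\{q,1/2\},1)$. Let $H$ be the Hessian of $h$ at $z^\star$ restricted to $V$. It is positive definite by strong convexity. Write $|g|^2=\ip g{H^{-1}g}$, with $g$ restricted to $V$.

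Suppose $z$ and $z^+=z^+(\eta)$ both tend to $z^\star$. Then eventually $z^+\in\ri\Z$, so $\eta g(z)=\nabla h(z)-\nabla h(z^+)$ on $V$. The equality case of \eqref{eq:md} with $w=z$ and Taylor's theorem give
\begin{equation}\label{eq:taylor}
\varphi_z(\eta)=D_h(z,z^+)=(1+o(1))\,\eta^2|g(z)|^2/2 .
\end{equation}
Put $P_t=\ip{g_t}{z_t-z^\star}$. For large $t$ with $z_t\ne z^\star$, there is a step size $\eta$ with $D_h(z^\star,z_t^+(\eta))\le q'\Delta_t$. These points $z_t^+(\eta)$ tend to $z^\star$. So the equality case of \eqref{eq:md}, together with \eqref{eq:taylor}, yields
\[
(1-q')\Delta_t\le\eta P_t-\varphi_{z_t}(\eta)\le(1+o(1))\frac{P_t^2}{2|g_t|^2}.
\]
Next, $\|z_t^+(\zeta_t)-z_t\|\le s_t\to0$, so \eqref{eq:taylor} also applies to $\zeta_t$. For the implicit version it gives $s_t=(1+o(1))\zeta_t|g_t|$, and hence $a_t=(1+o(1))P_t/|g_t|$.

Therefore \eqref{eq:local} holds eventually with $\theta=1$ and any $\kappa>1/(2(1-q'))$; it is trivial when $z_t=z^\star$. The proof of (i) now gives $\limsup\Delta_t^{1/t}\le q'$. Let $q'$ decrease to $\max\{q,1/2\}$.
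\end{proof}

\begin{remark}
By \eqref{eq:count} and \eqref{eq:late}, in part (i) one can take $t_0=O(t_1+\kappa+\kappa L^2+L^4)$ up to logarithmic factors.
\end{remark}

\subsection{Applicability to Minimizing Quantum R\'enyi Divergences}\label{sec:app}

Take $h(\sigma)=\Tr[\sigma\log\sigma]$ and the trace norm. This $h$ is essentially smooth and is $C^\infty$ on positive definite matrices. It is strongly convex on states by Pinsker's inequality. The seminorm $\|g\|_*$ is half the difference between the extreme eigenvalues of $g$, and
\[
\varphi_\sigma(\eta)=\eta\Tr[g\sigma]+\log\Tr\exp(\log\sigma-\eta g),\qquad g=\nabla f(\sigma).
\]

\begin{proposition}\label{prop:renyi}
Let $f$ be one of the objectives in Section \ref{sec:prob}, with $\alpha>1/2$ in the sandwiched cases. Then $f$ is smooth with a positive definite Hessian at every full-rank state. It has a unique minimizer $\sigma^\star$, which has full rank.
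\end{proposition}

\begin{proof}
Put $r=|1-\alpha|/\nu\in(0,1]$. We have $r=1$ only for the Petz objective with $\alpha=2$. For $W\succ0$, let
\[
M_x(W)=\begin{cases}
\big(\Tr[\Phi_x(W)^\nu]\big)^{1/\nu}&\text{if }\alpha<1,\\
\big(\Tr[\Phi_x(W^{-1})^\nu]\big)^{-1/\nu}&\text{if }\alpha>1 .
\end{cases}
\]
By \eqref{eq:renyi}, $f(\sigma)=F(\sigma^r)$ with $F=-r^{-1}\sum_xp_x\log M_x$.

Each $M_x$ is smooth, positive, and homogeneous of degree one. Its superlevel sets are convex. For $\alpha<1$, this holds because $\Tr(\cdot)^\nu$ is concave. For $\alpha>1$, it holds because $\Tr(\cdot)^\nu$ is convex and increasing and the inverse is operator convex. Hence $M_x$ is concave and $F$ is convex.

The derivative of $M_x$ in a direction $Y$ is a positive multiple of $\Tr[\Phi_x(W)^{\nu-1}\Phi_x(Y)]$ if $\alpha<1$, and of $\Tr[\Phi_x(W^{-1})^{\nu-1}\Phi_x(W^{-1}YW^{-1})]$ if $\alpha>1$. So \eqref{eq:supp} gives $\nabla F\prec0$.

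Let $X\ne0$ be Hermitian. If $r<1$, the second derivative of $\sigma^r$ in the direction $X$ is
\[
-\frac{2\sin(\pi r)}{\pi}\int_0^\infty u^r(\sigma+u)^{-1}X(\sigma+u)^{-1}X(\sigma+u)^{-1}\,du ,
\]
which is negative semidefinite and nonzero. The chain rule then gives $\nabla^2f(\sigma)[X,X]>0$. If $r=1$, put $Y=\sigma^{-1/2}X\sigma^{-1/2}$, and let $\omega_x$ be the state proportional to $\sigma^{-1/2}\rho_x^2\sigma^{-1/2}$. Then
\[
\nabla^2f(\sigma)[X,X]=\sum_xp_x\big(2\Tr[\omega_xY^2]-(\Tr[\omega_xY])^2\big)\ge\sum_xp_x\Tr[\omega_xY^2]>0 .
\]

It remains to exclude singular minimizers. If $\alpha>1$, each term of \eqref{eq:renyi} is bounded below because $\sigma^{-r}\succeq I$. By \eqref{eq:supp}, $f(\sigma)\to\infty$ as the least eigenvalue of $\sigma$ tends to zero.

If $\alpha<1$, each $M_x$ extends continuously to all $W\succeq0$ and is superadditive. Suppose a minimizer $\sigma$ has a pure state $\omega$ supported in its kernel. Then
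\[
M_x\big(((1-\varepsilon)\sigma+\varepsilon\omega)^r\big)\ge(1-\varepsilon)^rM_x(\sigma^r)+\varepsilon^rM_x(\omega),
\]
and $M_x(\omega)>0$ for some $x$. Since $r<1$, a small $\varepsilon>0$ decreases $f$, a contradiction. Existence of a minimizer follows from compactness, and uniqueness from strict convexity.
\end{proof}

At $\sigma^\star$ the gradient vanishes on $V$. So, near $\sigma^\star$, we have $\|\nabla f(\sigma)\|_*=O(\|\sigma-\sigma^\star\|)$, while $f(\sigma)-f^\star$ and $D_h(\sigma^\star,\sigma)$ are both $\Theta(\|\sigma-\sigma^\star\|^2)$. Thus \eqref{eq:growth} holds with $\theta=1$, and both versions converge linearly from every full-rank initial state. By Remark \ref{rem:Q}, the implicit version satisfies
\[
\limsup_{t\to\infty}\big(f(\sigma_t)-f^\star\big)^{1/t}\le\max\left\{\Big(\frac{Q-1}{Q+1}\Big)^2,\ \frac12\right\},
\]
where $Q$ is the condition number of $\nabla^2f(\sigma^\star)$ relative to $\nabla^2h(\sigma^\star)$ on traceless matrices.

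At the sandwiched order $1/2$, the objective is $f(\sigma)=-2\sum_xp_x\log\Tr[\Phi_x(\sigma)^{1/2}]$, and a minimizer $\sigma^\star$ may be singular. Each $\Phi_x(\sigma^\star)$ is nevertheless positive definite. Otherwise, mixing in a fraction $\varepsilon$ of the maximally mixed state would raise one trace by order $\sqrt\varepsilon$ and lower the others by at most $O(\varepsilon)$. So $f$ is smooth near its minimizers, and Theorem \ref{thm:conv}(ii) gives $f(\sigma_t)\to f^\star$.

\section{Concluding Remarks}

For $\kappa\ge1$, the asymptotic linear rate guaranteed for the Polyak step size can be attained without the optimal value, by a step size rule that converges for every problem covered by \cite{YCL}.

The results have limits. The rates require a minimizer in the interior of $\dom h$. The sublinear rates lose a factor $\log^3t$ in the iteration count, and we do not know whether some loss is necessary. The benchmark $q$ concerns single steps, so schedules that coordinate many steps may be faster on smooth problems. Finally, the schedule was chosen to keep the proofs short. The thresholds in \eqref{eq:late} are large, and we make no claim about its speed in practice.

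\end{document}
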